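\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Pu}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Recovering a Generic Linear Time-Delay System from Its Optimal Controller: A Monodromy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive dynamic programming aims to learn the linear quadratic optimal controller of a time-delay system without identifying the system. This paper asks how much of the model that controller nevertheless contains. Without delay, one gain is optimal for a continuum of systems, even when the weights are fixed. We prove that a state delay of known length reverses this. For almost all systems and weights with no more inputs than states, a single input included, the integral kernel of the optimal controller determines all three system matrices, and it determines both weights up to a common factor. No trajectory data are used. The main hypothesis is the irreducibility of an explicit polynomial in two variables. Under this hypothesis the kernel determines the optimal closed-loop spectrum and, if the input matrix has full column rank, it determines the system exactly when the delay matrix is invertible. For almost every problem with no more inputs than states, and within a compact set of candidates with normalized positive definite weights, finitely many basis coefficients of the kernel suffice, with a Lipschitz error bound. The physical parameters of a metal cutting model, whose delay matrix is singular, are also shown to be determined by its optimal controller.
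\end{abstract}

\section{Introduction}
The linear quadratic (LQ) optimal controller of a system with a state delay is the sum of a static gain and an integral over the recent past of the state. Its kernel is obtained from Riccati partial differential equations (PDEs), which require an accurate model \cite{Ross,DMM,Gibson}. Adaptive dynamic programming (ADP) seeks to remove this requirement. Building on the delay-free algorithms of \cite{Kleinman,Jiang}, Cui, Pang and Jiang \cite{CPJ} proposed a policy iteration that expands the kernel in basis functions and learns the coefficients from input and state data. The system matrices are never estimated.

It is natural to ask whether the model is then absent from the result. For delay-free systems it largely is: the optimal gain has $mn$ entries, whereas the system has $n^2+mn$. For time-delay systems the count points the other way, because the model still has finitely many parameters and the controller contains a whole function. Counting does not settle the matter, however. With one input, the controller shows only one row of an $n\times n$ Riccati kernel, which solves a nonlinear and nonlocal equation with unknown coefficients. The answer decides whether learning the controller requires less information than learning the model, and whether handing over a controller discloses the plant and the objective for which it was designed.

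The closest earlier work is on inverse optimal control. In the classical problem \cite{Kalman,Jameson}, the system and the gain are given, and the weights, which in general are not unique, are sought. Uniqueness of the weights has been studied from optimal trajectories for fixed end points \cite{Jean}, finite horizons \cite{Zhang} and receding horizons \cite{Jin}. Yu and Ni \cite{YuNi} allow unknown dynamics. They recover a delay-free system from optimal trajectories on a finite horizon by using the time variation of the gain, and they show that the weights of an underactuated system remain ambiguous without further structure. For time-delay systems, identifiability has been studied from input and state signals \cite{Orlov}. In all these works, either the dynamics or trajectories generated by them are available. We are not aware of a result that recovers both the dynamics and the weights from a stationary LQ controller alone.

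The contributions of this paper are the following. Firstly, assuming that a Hamiltonian characteristic polynomial is irreducible, we show that the optimal kernel determines the closed-loop spectrum and, for a single input, an input-output model. Secondly, if in addition the input matrix has full column rank, the kernel determines the system if and only if the delay matrix is invertible. In that case, under a further rank condition, it also determines the weights up to scale. The competing problems are required only to be stabilizable and detectable. Thirdly, we prove that these hypotheses are generic when there are no more inputs than states, and that generic recovery from finitely many basis coefficients is Lipschitz stable on compact sets.

The proof splits the Laplace transform of the kernel into the contributions of the two ends of the delay interval. These are linked by a linear relation whose coefficients are algebraic functions, and the model can be read off from the coefficients. Analytic continuation around the branch points shows that the relation is essentially unique. Some ingredients have precedents. The Hamiltonian description of the optimal spectrum is classical \cite{Manitius}. Analyticity of the kernel is familiar for the linear Lyapunov equation of a system with one point delay \cite{Kharitonov}. Describing a matrix by its spectral curve and an eigenvector on that curve is standard in integrable systems \cite{vMM}. Our treatment of the weights parallels \cite{Jean}, where non-uniqueness is traced to a product structure.

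Section II formulates the problem. Section III establishes the structure of the optimal kernel. Section IV proves the recovery theorems. Section V treats scalar systems and metal cutting, and Section VI concludes.

\textit{Notations:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ are the supremum and $L_2$ norms on $[-\tau,0]$, and $\mathcal M_2=\R^n\oplus L_2([-\tau,0],\R^n)$. The $i$th unit vector is $e_i$. For a matrix function $G$, we put $G^\sim(s,z)=G(-s,1/z)^\top$. $\Pu$ is the algebraically closed field of Puiseux series in $1/s$ that converge for large $|s|$. Its elements are regarded as functions of large real $s$. $\K\subset\Pu$ is the algebraic closure of $\C(s)$. Null spaces are taken over the field in use. A bar marks the quantities of a second problem and never denotes conjugation.

\section{Problem Formulation and Preliminaries}
\subsection{Problem Formulation}
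Fix $n,m\ge1$ and $\tau>0$. Consider the system and the performance index
\begin{align}
\dot x(t)&=Ax(t)+A_dx(t-\tau)+Bu(t),\label{eq:sys}\\
J&=\int_0^\infty \big(x^\top Qx+u^\top Ru\big)\dd t,\label{eq:cost}
\end{align}
where $x(t)\in\R^n$, $u(t)\in\R^m$, $Q=Q^\top\ge0$ and $R=R^\top>0$. An \emph{LQ problem} is a tuple $\Sigma=(A,A_d,B,Q,R)$ that satisfies the standing assumption of \cite{CPJ}.

\begin{assumption}\label{as:std}
System \eqref{eq:sys} with output $Q^{1/2}x$ is exponentially stabilizable and detectable in the sense of \cite[Definition 5.2.1]{CZ}.
\end{assumption}

The optimal controller has the form
\begin{equation}\label{eq:ctrl}
u(t)=-K_0x(t)-\int_{-\tau}^0K_1(\theta)x(t+\theta)\dd\theta ,
\end{equation}
and we call $K_1$ the \emph{kernel} of $\Sigma$. Multiplying $Q$ and $R$ by the same positive number does not change it.

\begin{problem}\label{pb}
Given only the kernel $K_1$ on $[-\tau,0]$, decide whether $(A,A_d,B)$ is determined, and whether $(Q,R)$ is determined up to a common factor.
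\end{problem}

\begin{remark}
If $A_d=0$, then $K_1=0$, and even $K_0$, $Q>0$ and $R$ together do not determine the system. Indeed, for every $P=P^\top>0$ and $W=-W^\top$, the pair
\[
A=P^{-1}\big(\tfrac12(K_0^\top RK_0-Q)+W\big),\qquad B=P^{-1}K_0^\top R
\]
has Riccati solution $P$ and optimal gain $K_0$.
\end{remark}

\subsection{Optimality and the Hamiltonian Matrix}
Put $S=BR^{-1}B^\top$ and $A_0=A-BK_0$. We use the following classical result.

\begin{lemma}[\cite{Ross,DMM,Gibson}; see also \cite{CZ,CPJ}]\label{lm:ric}
For every LQ problem and every initial state $(x^0,\phi)\in\mathcal M_2$, the cost is minimized by the exponentially stabilizing controller \eqref{eq:ctrl} with $K_0=R^{-1}B^\top P_0$ and $K_1=R^{-1}B^\top P_1$. The minimum is
\begin{equation}\label{eq:value}
x^{0\top}P_0x^0+2x^{0\top}\int_{-\tau}^0P_1(\theta)\phi(\theta)\dd\theta+\int_{-\tau}^0\int_{-\tau}^0\phi^\top(\xi)P_2(\xi,\theta)\phi(\theta)\dd\xi\dd\theta .
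\end{equation}
Here $P_0=P_0^\top$, $P_1$ is continuously differentiable, $P_2(\xi,\theta)=P_2^\top(\theta,\xi)$ is continuous, and
\begin{subequations}\label{eq:ric}
\begin{align}
&A^\top P_0+P_0A-P_0SP_0+P_1(0)+P_1^\top(0)+Q=0,\label{eq:ra}\\
&P_1'(\theta)=(A^\top-P_0S)P_1(\theta)+P_2(0,\theta),\label{eq:rb}\\
&(\partial_\xi+\partial_\theta)P_2(\xi,\theta)=-P_1^\top(\xi)SP_1(\theta),\label{eq:rc}\\
&P_1(-\tau)=P_0A_d,\qquad P_2(-\tau,\theta)=A_d^\top P_1(\theta),\label{eq:rd}
\end{align}
\end{subequations}
where $\partial_\xi+\partial_\theta$ is a directional derivative.
\end{lemma}

Let $z$ be an indeterminate that stands for the delay, and define
\[
\mathsf A(z)=A+zA_d,\quad \Delta=sI-\mathsf A(z),\quad
H(z)=\begin{bmatrix}\mathsf A&-S\\-Q&-\mathsf A^\sim\end{bmatrix},\quad
\Phi(s,z)=\det(sI-H(z)).
\]
Then $\Phi$ is monic of degree $2n$ in $s$. Let $r=\rank A_d$. Since $z^{-1}$ enters $H$ through a matrix of rank $r$, the function $z^r\Phi$ is a polynomial.

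\begin{assumption}\label{as:irr}
The polynomial $z^r\Phi(s,z)$ is irreducible in $\C[s,z]$.
\end{assumption}

\begin{assumption}\label{as:mirror}
There is no $(s,z)\in\C^2$ with $z\neq0$ at which both $[\Delta(s,z),\,B]$ and $[\Delta(-s,1/z),\,B]$ have rank less than $n$.
\end{assumption}

\begin{remark}
Neither assumption involves $\tau$ or the solution of \eqref{eq:ric}. Assumption \ref{as:irr} forces $r\ge1$. Assumption \ref{as:mirror} is needed only to recover $Q$. Both are generic by Theorem \ref{th:gen}.
\end{remark}

\section{Structure of the Optimal Kernel}
Throughout, $\zeta=e^{-s\tau}$. Two standard facts are used.

\begin{itemize}
\item[(F1)] \emph{In a polynomial identity in $\zeta^{\pm1}$ with coefficients in $\Pu$, one may replace $\zeta$ by the indeterminate $z$.} Otherwise the lowest nonzero coefficient, which is asymptotic to a multiple of a power of $s$, would be exponentially small as $s\to+\infty$.
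\item[(F2)] \emph{Let $\sum_ic_if_i=0$ be a finite sum with $c_i\in\K$ and $f_i$ entire. Then $\sum_ic_i^\sigma f_i=0$ for every automorphism $\sigma$ of $\K$ over $\C(s)$.} To see this, write the $c_i$ as rational functions of $s$ and of a primitive element $\gamma$. The Riemann surface of $\gamma$ is connected, so continuation along some loop takes $\gamma$ to $\gamma^\sigma$. It takes $c_i$ to $c_i^\sigma$ and leaves $f_i$ unchanged.
\end{itemize}

The first lemma separates the contributions of the two ends of the delay interval.

\begin{lemma}\label{lm:series}
For every LQ problem, $P_1(\theta)$ vanishes on $\ker A_d$, and $P_1$ extends to an entire function. There is $\rho>0$ such that, for $|s|>\rho$,
\begin{equation}\label{eq:split}
P_0+\int_{-\tau}^0P_1(\theta)e^{s\theta}\dd\theta=a(s)+\zeta\, b(s),
\end{equation}
with the convergent series
\[
a=P_0+\sum_{k\ge0}\frac{(-1)^kP_1^{(k)}(0)}{s^{k+1}},\qquad
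b=-\sum_{k\ge0}\frac{(-1)^kP_1^{(k)}(-\tau)}{s^{k+1}}.
\]
\end{lemma}
\begin{proof}
If $\phi$ takes values in $\ker A_d$, the initial state $(0,\phi)$ has zero cost under $u=0$. The form \eqref{eq:value} is nonnegative, so $\int P_1\phi\,\dd\theta=0$ for all such $\phi$. This proves the first claim.

Integrate \eqref{eq:rc} from $(-\tau-\theta,-\tau)$ to $(0,\theta)$ and insert the result in \eqref{eq:rb}. This gives
\begin{equation}\label{eq:volt}
P_1'(\theta)=A_0^\top P_1(\theta)+P_1^\top(-\tau-\theta)A_d-\int_0^{\theta+\tau}P_1^\top(-t)SP_1(\theta-t)\dd t .
\end{equation}
If $P_1$ is of class $C^k$, then so is the integral, and its $k$th derivative is
\[
\int_0^{\theta+\tau}P_1^\top(-t)SP_1^{(k)}(\theta-t)\dd t+\sum_{i+j=k-1}(-1)^iP_1^{(i)}(-\tau-\theta)^\top SP_1^{(j)}(-\tau).
\]
Hence $P_1$ is smooth, and the numbers $\mu_k=\|P_1^{(k)}\|_\infty$ satisfy
\[
\mu_{k+1}\le c\mu_k+c\sum_{i+j=k-1}\mu_i\mu_j
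\]
with $c$ independent of $k$. By induction, $\mu_k$ is at most the $k$th Taylor coefficient of the solution of $y=\mu_0+cty+ct^2y^2$ that is analytic at $t=0$. Thus $\mu_k=O(\rho^k)$ for some $\rho>0$, and $P_1$ is entire. Repeated integration by parts yields \eqref{eq:split}, since for fixed $s$ the $k$th remainder is $O((\rho/|s|)^k)$.
\end{proof}

It follows that the entire function $\widehat K(s)=\int_{-\tau}^0K_1(\theta)e^{s\theta}\dd\theta$ satisfies
\begin{equation}\label{eq:ab}
\widehat K=\alpha+\zeta\beta,\qquad \alpha=R^{-1}B^\top(a-P_0),\quad \beta=R^{-1}B^\top b .
\end{equation}
Up to sign, the coefficients of $\alpha$ and $\beta$ are the derivatives of $K_1$ at $0$ and $-\tau$. So \emph{$\alpha$ and $\beta$ depend only on the kernel}. Define
\begin{equation}\label{eq:def}
\Lambda=(sI-A+Sa)^{-1}(A_d-Sb),\qquad Y=a\Lambda+b,\qquad F=R^{-1}B^\top Y-K_0\Lambda ,
\end{equation}
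and
\begin{equation}\label{eq:M}
M(z)=sI-A_0-zA_d+B(\alpha+z\beta)=(sI-A+Sa)(I-z\Lambda).
\end{equation}
Note that $M(\zeta)$ is the characteristic matrix of the optimal closed loop. By Lemma \ref{lm:series}, the matrices $\alpha$, $\beta$ and $\Lambda$ vanish on $\ker A_d$. The definitions give the relation
\begin{equation}\label{eq:rel}
\alpha\Lambda+\beta=F .
\end{equation}
The next lemma shows that its coefficients are algebraic and carry the model.

\begin{lemma}\label{lm:alg}
For every LQ problem,
\begin{gather}
\Phi=(-1)^n\det M\,\det M^\sim,\label{eq:fact}\\
(sI-A)\Lambda+SY=A_d,\qquad (sI+A^\top)Y+Q\Lambda+A_d^\top Y\Lambda=0 .\label{eq:alg}
\end{gather}
The entries of $\Lambda$, $Y$ and $F$ belong to $\K$, and
\begin{equation}\label{eq:exp}
\Lambda=s^{-1}A_d+s^{-2}AA_d+O(s^{-3}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\widehat P=\int_{-\tau}^0P_1(\theta)e^{s\theta}\dd\theta$, and take $z=\zeta$ for the moment. Multiply \eqref{eq:rc} by $e^{s(\theta-\xi)}$, which is constant in the direction $(1,1)$, and integrate over the square. The result is $\Xi+\Xi^\sim=-\widehat P^\sim S\widehat P$, where by \eqref{eq:rb} and \eqref{eq:rd}
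\[
\Xi=\int_{-\tau}^0\big[P_2(0,\theta)-\zeta^{-1}P_2(-\tau,\theta)\big]e^{s\theta}\dd\theta
=P_1(0)-\zeta P_0A_d+(\Delta^\sim+P_0S)\widehat P .
\]
Eliminating $P_1(0)+P_1^\top(0)$ by \eqref{eq:ra}, we obtain, for $\Pi=P_0+\widehat P=a+zb$,
\[
\Delta^\sim\Pi+\Pi^\sim\Delta+\Pi^\sim S\Pi=Q .
\]
By (F1), this holds with $z$ an indeterminate. As $M=\Delta+S\Pi$, it reads
\begin{equation}\label{eq:freq}
\Delta^\sim\Pi-Q=-\Pi^\sim M .
\end{equation}
Consequently,
\[
\begin{bmatrix}I&0\\-\Pi^\sim&I\end{bmatrix}
\begin{bmatrix}\Delta&S\\Q&-\Delta^\sim\end{bmatrix}
\begin{bmatrix}I&0\\\Pi&I\end{bmatrix}
=\begin{bmatrix}M&S\\0&-M^\sim\end{bmatrix}.
\]
The middle factor on the left is $sI-H$, so \eqref{eq:fact} follows.

The first equation in \eqref{eq:alg} restates \eqref{eq:def}. For the second, put $w=1/z$ and multiply \eqref{eq:freq} by $-w$:
\[
(sI+A^\top+wA_d^\top)(aw+b)+wQ=(a^\sim+wb^\sim)(sI-A+Sa)(wI-\Lambda).
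\]
If a matrix polynomial $\sum_kC_kw^k$ has the right factor $wI-\Lambda$, then $\sum_kC_k\Lambda^k=0$. Applied to the left-hand side, this is the second equation in \eqref{eq:alg}.

By \eqref{eq:def}, $\Lambda$ and $Y$ are $O(s^{-1})$. Then \eqref{eq:alg} gives $Y=O(s^{-2})$, and hence \eqref{eq:exp}. Finally, \eqref{eq:alg} is a system of $2n^2$ polynomial equations over $\C(s)$ in the $2n^2$ entries of $(\Lambda,Y)$. Its Jacobian at our solution is $sI+O(1)$, which is invertible. So every derivation over $\C(s)$ of the field generated by these entries is zero, and that field is algebraic over $\C(s)$ \cite[Chapter VIII, \S5]{Lang}.
\end{proof}

Suppose now that Assumption \ref{as:irr} holds. By \eqref{eq:M} and \eqref{eq:fact}, $\Phi$ equals $\det(I-z\Lambda)\det(I-z^{-1}\Lambda^\sim)$ times a nonzero element of $\Pu$. The degree of $\det(I-z\Lambda)$ in $z$ is at most $\rank\Lambda\le r$. It equals $r$, because $z$ does not divide $z^r\Phi$. Thus $z^r\Phi$ has degree $2r$ in $z$, and by Gauss's lemma it is irreducible over $\C(s)$. This has three consequences.

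\begin{itemize}
\item[(C1)] $\Phi(s,\cdot)$ has $2r$ simple nonzero roots in $\K$, and the automorphisms of $\K$ over $\C(s)$ permute them transitively. Exactly $r$ of them, $z_1,\dots,z_r$, are roots of $\det M$.
\item[(C2)] Each $1/z_j$ is a simple eigenvalue of $\Lambda$. Choose right and left eigenvectors $x_j$ and $\ell_j$ over $\K$ with $\ell_jx_j=1$. The $r$ independent rows $\ell_j=z_j\ell_j\Lambda$ vanish on $\ker A_d$, so their common null space is $\ker A_d$.
\item[(C3)] If $h\in\C[s,z,z^{-1}]$ and $h(s,z_1)=0$, then $\Phi$ divides $h$. In particular, $h=0$ if its degree in $s$ is less than $2n$.
\end{itemize}

The following lemma is the main step.

\begin{lemma}\label{lm:key}
Under Assumption \ref{as:irr}, if $y\in\K^n$ and $\alpha y\in\K^m$, then $A_dy=0$.
\end{lemma}
\begin{proof}
Let $f=\alpha y$. By (C2), it suffices to derive a contradiction from $\ell_jy\ne0$ for some $j$. By (C1), there is an automorphism $\sigma$ such that $z_j^\sigma\notin\{z_1,\dots,z_r\}$. Then $M(z_j^\sigma)$ is invertible.

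Equations \eqref{eq:ab} and \eqref{eq:rel} give $\widehat K-\zeta F=\alpha(I-\zeta\Lambda)$. Therefore
\[
(\widehat K-\zeta F)\operatorname{adj}(I-\zeta\Lambda)\,y=\det(I-\zeta\Lambda)\,f .
\]
Each row is a linear relation over $\K$ between entire functions, namely the powers of $\zeta$ and their products with entries of $\widehat K$. By (F2), it remains true when $F,\Lambda,y,f$ are replaced by their images under $\sigma$, with $\widehat K$ and $\zeta$ unchanged. In the new relation substitute $\widehat K=\alpha+\zeta\beta$ and apply (F1). We obtain the identity
\[
(\alpha+z\beta-zF^\sigma)(I-z\Lambda^\sigma)^{-1}y^\sigma=f^\sigma
\]
of rational functions of $z$ over $\Pu$. The principal part of $(I-z\Lambda^\sigma)^{-1}$ at $z_j^\sigma$ is $x_j^\sigma\ell_j^\sigma/(1-z/z_j^\sigma)$. Since $(\ell_jy)^\sigma\neq0$ and the right-hand side has no pole,
\begin{equation}\label{eq:res}
(\alpha+z_j^\sigma\beta)x_j^\sigma=z_j^\sigma F^\sigma x_j^\sigma .
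\end{equation}

On the other hand, the first equation in \eqref{eq:alg} can be written as $(sI-A_0)\Lambda+BF=A_d$. Multiply it by $z_jx_j$ and apply $\sigma$:
\[
(sI-A_0-z_j^\sigma A_d)x_j^\sigma+z_j^\sigma BF^\sigma x_j^\sigma=0 .
\]
Together with \eqref{eq:res}, this says $M(z_j^\sigma)x_j^\sigma=0$, a contradiction.
\end{proof}

\begin{remark}\label{rm:mem}
For constant $y$, Lemmas \ref{lm:series} and \ref{lm:key} show that $K_1(\cdot)y\equiv0$ if and only if $A_dy=0$. Under Assumption \ref{as:irr}, the signal $A_dx$ is therefore exactly the part of the state whose past the optimal controller uses.
\end{remark}

\section{Recovery of the System and the Weights}
\subsection{Uniqueness}
In the next two theorems, $\bar\Sigma$ is an arbitrary LQ problem with the same $n$, $m$ and $\tau$ as $\Sigma$. It need not satisfy Assumption \ref{as:irr} or \ref{as:mirror}. Kernels are analytic, so equality on any subinterval of positive length already implies $\bar K_1=K_1$.

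\begin{theorem}\label{th:spec}
Let $\Sigma$ satisfy Assumption \ref{as:irr}, and let $\bar K_1=K_1$. Then the following properties hold.
\begin{enumerate}
\item $\bar\Phi=\Phi$, and the two optimal closed loops have the same characteristic roots, with multiplicities.
\item If $m=1$, then, identically in $(s,z)$,
\begin{equation}\label{eq:tf}
A_d(sI-A_0-zA_d)^{-1}B=A_d(sI-\bar A_0-z\bar A_d)^{-1}\bar B .
\end{equation}
That is, with their static gains applied, both systems have the same transfer function from the input to the signal $A_dx$ of Remark \ref{rm:mem}.
\end{enumerate}
\end{theorem}
\begin{proof}
The two problems have the same $\alpha$ and $\beta$. By \eqref{eq:rel}, $\alpha(\bar\Lambda-\Lambda)=\bar F-F$. The matrices $\bar\Lambda-\Lambda$ and $\bar F-F$ have entries in $\K$ by Lemma \ref{lm:alg}. Applying Lemma \ref{lm:key} to each column gives
\begin{equation}\label{eq:same}
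A_d\bar\Lambda=A_d\Lambda .
\end{equation}
By (C2), $\ell_j\bar\Lambda=\ell_j\Lambda=z_j^{-1}\ell_j$ for every $j$. Hence $\det\bar M(z_1)=0$ and $\bar\Phi(s,z_1)=0$. As $\bar\Phi-\Phi$ has degree less than $2n$ in $s$, (C3) gives $\bar\Phi=\Phi$.

Let $\chi$ be the characteristic function of the optimal closed loop. By \eqref{eq:fact}, $\Phi(s,e^{-s\tau})=(-1)^n\chi(s)\chi(-s)$ for large $s$, and hence for all $s$. The loop is exponentially stable, so the zeros of $\chi$ are the zeros of $\Phi(s,e^{-s\tau})$ in the open left half-plane. The same holds for $\bar\Sigma$, which proves 1).

Since $\bar\Phi=\Phi$, the eigenvalue $1/z_1$ of $\bar\Lambda$ is simple. Let $\bar x$ be its right eigenvector with $\ell_1\bar x=1$. Then $\ell_j\bar x=0=\ell_jx_1$ for $j\neq1$, so $\bar x-x_1\in\ker A_d$. Therefore
\[
v:=-(\alpha+z_1\beta)x_1=-(\alpha+z_1\beta)\bar x .
\]
The equations $M(z_1)x_1=0$ and $\bar M(z_1)\bar x=0$ become
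\[
(sI-A_0-z_1A_d)x_1=Bv,\qquad (sI-\bar A_0-z_1\bar A_d)\bar x=\bar Bv .
\]
Both matrices on the left are invertible by (C3), and so $v\ne0$. If $m=1$, dividing $A_dx_1=A_d\bar x$ by $v$ gives \eqref{eq:tf} at $z=z_1$. After multiplication by the two determinants, each entry of \eqref{eq:tf} is a polynomial equation of degree at most $2n-1$ in $s$. It holds identically by (C3).
\end{proof}

\begin{theorem}\label{th:main}
Let $\Sigma$ satisfy Assumption \ref{as:irr} and $\rank B=m$.
\begin{enumerate}
\item If $A_d$ is invertible and $\bar K_1=K_1$, then $(\bar A,\bar A_d,\bar B)=(A,A_d,B)$, $\bar K_0=K_0$, and $\bar R=\lambda R$ for some $\lambda>0$.
\item If, in the situation of 1), $\Sigma$ also satisfies Assumption \ref{as:mirror}, then $\bar Q=\lambda Q$.
\item If $A_d$ is singular, there are LQ problems arbitrarily close to $\Sigma$ with $\bar K_1=K_1$ and $\bar B\neq B$.
\end{enumerate}
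\end{theorem}
\begin{proof}
\emph{The matrices $A_d$, $A$ and $K_0$.} Let $A_d$ be invertible. Then \eqref{eq:same} gives $\bar\Lambda=\Lambda$, and so $\bar F=F$. By \eqref{eq:exp}, $\bar A_d=A_d$ and $\bar A=A$. By \eqref{eq:rd}, $\bar K_0=K_1(-\tau)A_d^{-1}=K_0$.

\emph{The matrix $B$.} Rescale $x_1$ to a vector $x$ with one entry equal to $1$, and put $p=z_1Yx$ and $\bar p=z_1\bar Yx$. Multiplying \eqref{eq:alg} by $z_1x$ shows that
\begin{equation}\label{eq:eig}
H(z_1)\begin{bmatrix}x\\p\end{bmatrix}=s\begin{bmatrix}x\\p\end{bmatrix},\qquad
\bar H(z_1)\begin{bmatrix}x\\\bar p\end{bmatrix}=s\begin{bmatrix}x\\\bar p\end{bmatrix}.
\end{equation}
The matrix $R^{-1}B^\top Y=F+K_0\Lambda$ is the same for both problems, so
\begin{equation}\label{eq:u}
\bar R^{-1}\bar B^\top\bar p=R^{-1}B^\top p .
\end{equation}

By (C3), $z_1$ is transcendental over $\C$, and we identify $\C(z_1)$ with $\C(z)$. Also by (C3), $s$ has degree $2n$ over this field. Hence the characteristic polynomial of $H$ is irreducible over $\C(z)$, and $H$ has no nontrivial invariant subspace of rows or of columns over $\C(z)$. The rows over $\C(z)$ that annihilate the first eigenvector in \eqref{eq:eig} form a proper invariant subspace, which must be zero. Thus \emph{the $2n$ entries of $x$ and $p$ are linearly independent over $\C(z)$}.

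The first block rows of \eqref{eq:eig} give $\bar S\bar p=Sp$. With \eqref{eq:u}, this reads $(\bar B-B)R^{-1}B^\top p=0$. By the independence just proved, $(\bar B-B)R^{-1}B^\top=0$. Since $\rank B=m$, we get $\bar B=B$.

\emph{The matrix $R$.} The eigenvalue $s$ is simple for $H$ and for $\bar H$, because $\bar\Phi=\Phi$. By the normalization of $x$, both eigenvectors in \eqref{eq:eig} have entries in $\C(s,z_1)$. The entries of $x$ and $p$ form a basis of this field over $\C(z)$, so $\bar p=Xx+Zp$ with $X,Z\in\C(z)^{n\times n}$. By independence, \eqref{eq:eig} and \eqref{eq:u} imply
\begin{equation}\label{eq:U}
\bar HU=UH\ \text{ for }\ U=\begin{bmatrix}I&0\\X&Z\end{bmatrix},\qquad B^\top X=0,\qquad B^\top Z=\bar RR^{-1}B^\top .
\end{equation}
Let $E=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. We have $H^\sim E+EH=0$, and likewise for $\bar H$. Hence
\[
V=E^{-1}U^\sim EU=\begin{bmatrix}Z^\sim&0\\X-X^\sim&Z\end{bmatrix}
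\]
commutes with $H$. Let $\lambda$ be an eigenvalue of $\bar RR^{-1}$; it is positive. By \eqref{eq:U} and $\rank B=m$, it is an eigenvalue of $Z$, and so of $V$. Then $\ker(V-\lambda I)$ is a nonzero invariant subspace of $H$ over $\C(z)$, and $V=\lambda I$. It follows that $Z=\lambda I$, $\bar R=\lambda R$ and $X=X^\sim$. This proves 1).

\emph{The matrix $Q$.} From \eqref{eq:U} and $X=X^\sim$,
\begin{equation}\label{eq:X}
\mathsf A^\sim X+X\mathsf A=\lambda Q-\bar Q,\qquad B^\top X=0,\qquad XB=0 .
\end{equation}
Suppose $X$ has a pole at $z_0\in\C\setminus\{0\}$. Its leading Laurent coefficient $X_0\neq0$ satisfies
\[
\mathsf A(1/z_0)^\top X_0+X_0\mathsf A(z_0)=0,\qquad B^\top X_0=0,\qquad X_0B=0.
\]
Take a full-rank factorization $X_0=X_lX_r$. Then, for some square matrix $\Gamma$,
\[
\mathsf A(1/z_0)^\top X_l=-X_l\Gamma,\quad B^\top X_l=0,\qquad X_r\mathsf A(z_0)=\Gamma X_r,\quad X_rB=0 .
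\]
Let $s_0$ be an eigenvalue of $\Gamma$. Its left and right eigenvectors yield nonzero left null vectors of $[\Delta(s_0,z_0),\,B]$ and $[\Delta(-s_0,1/z_0),\,B]$, respectively. This contradicts Assumption \ref{as:mirror}.

So $X$ is a Laurent polynomial. If $X\ne0$, its highest term $X_+z^k$ has $k\geq0$, because $X=X^\sim$. The coefficient of $z^{k+1}$ in \eqref{eq:X} then gives $X_+A_d=0$, which is impossible. Hence $X=0$ and $\bar Q=\lambda Q$, proving 2).

\emph{Singular $A_d$.} Take real vectors $\eta\ne0$ with $A_d\eta=0$, and $\omega$ small with $\omega^\top B\ne0$. Put $T=I+\eta\omega^\top$. The problem $(T^{-1}AT,T^{-1}A_dT,T^{-1}B,T^\top QT,R)$ is $\Sigma$ in other coordinates. Its kernel is $K_1T$, which equals $K_1$ by Lemma \ref{lm:series}, while $T^{-1}B\neq B$.
\end{proof}

\begin{remark}
Assumption \ref{as:irr} cannot simply be dropped. A stable subsystem that is unactuated, and decoupled from the rest in both the dynamics and the cost, leaves no trace in the controller, even when $A_d$ is invertible.
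\end{remark}

\subsection{Genericity}
For $m=1$, a Schur complement gives
\begin{equation}\label{eq:single}
(-1)^n\Phi=\delta\delta^\sim+R^{-1}\nu^\sim Q\nu,\qquad \delta=\det\Delta,\quad \nu=\operatorname{adj}(\Delta)B .
\end{equation}
The following test is used here and in Section V.

\begin{lemma}\label{lm:rank1}
Let $r=1$ and $(-1)^n\Phi=(g-fz)(g^\sim-fz^{-1})+\mu$. Here $g\in\C[s]$ has degree $n$, $f\neq0$ is a constant, and $\mu\in\C[s]$ is nonzero of degree less than $2n$. If $g$, $g^\sim$ and $f^2+\mu$ have no common zero, then Assumption \ref{as:irr} holds.
\end{lemma}
\begin{proof}
We have $(-1)^nz\Phi=-fg^\sim z^2+(gg^\sim+f^2+\mu)z-fg$, and the three coefficients have no common zero. The discriminant is $h^2+4f^2\mu$, where $h=gg^\sim-f^2+\mu$ has degree $2n$. If it were the square of a polynomial $e$, then $(e-h)(e+h)=4f^2\mu\neq0$. This is impossible, because one of the factors has degree at least $2n$.
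\end{proof}

\begin{theorem}\label{th:gen}
Fix $n$ and $m$.
\begin{enumerate}
\item Let $1\le r\le n$ and $A_d=LC$ with $L\in\R^{n\times r}$ and $C\in\R^{r\times n}$. Assumption \ref{as:irr} holds outside the zero set of a nonzero polynomial in $(A,L,C,B,Q,R^{-1})$.
\item Let $m\le n$. Outside the zero set of a nonzero polynomial in $(A,A_d,B,Q,R^{-1})$, Assumptions \ref{as:irr} and \ref{as:mirror} hold, $A_d$ is invertible, and $\rank B=m$. For every $\tau>0$, each LQ problem outside this set is determined by its kernel, up to a common factor of $Q$ and $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
The coefficients of $z^r\Phi$ are polynomials in the parameters, and its total degree is always $2n+r$. Among the polynomials of a given total degree, the reducible ones form a Zariski closed set \cite{Noether}. Also, $z^r\Phi$ is reducible if $\rank(LC)<r$. For 1), it therefore suffices to find one parameter value at which $z^r\Phi$ is irreducible. At this value $Q$ need not be nonnegative.

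Let $\mathsf A(z)$ have the entry $z+c$ in position $(1,n)$, have $r-1$ entries $z$ and $n-r$ entries $1$ on the subdiagonal, and vanish elsewhere. Take $B=[e_1,0,\dots,0]$, $R=I$ and $Q=qe_ne_n^\top$. Formula \eqref{eq:single} applies to the first column of $B$, with $\delta=s^n-z^{r-1}(z+c)$ and $e_n^\top\nu=z^{r-1}$. Writing $\epsilon=(-1)^n$, we get
\[
\epsilon\Phi=\epsilon s^{2n}-\big[\epsilon z^{r-1}(z+c)+z^{1-r}(z^{-1}+c)\big]s^n+(z+c)(z^{-1}+c)+q .
\]
If $r=1$, take $c=0$ and $q=1$, and apply Lemma \ref{lm:rank1}. If $r\ge2$, take
\[
c=-\frac{\epsilon2^r+2^{-r}}{\epsilon2^{r-1}+2^{1-r}}\ne0,\qquad q=-(2+c)(\tfrac12+c).
\]
The coefficient of $s^n$ vanishes at $z=2$, and the constant term $c(z+z^{-1}-\frac52)$ has a simple zero there. By Eisenstein's criterion, $\Phi$ is irreducible in $\C[z,z^{-1}][s]$. Its coefficient of $z^{-r}$ is nonzero, so $z^r\Phi$ is irreducible in $\C[s,z]$. This proves 1). For $r=n$, the same argument applies with $A_d$ itself as the parameter.

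For 2), it remains to treat Assumption \ref{as:mirror}. If it fails, there are nonzero rows $w_1,w_2$ with $w_1[\Delta(s,z),\,B]=0$ and $w_2[\Delta(-s,1/z),\,B]=0$. We compare the number of complex parameters in $(s,z,w_1,w_2)$, taking the rows up to scale, with the number of independent affine conditions that these equations impose on $(A,A_d,B)$.
\begin{itemize}
\item If $w_1$ and $w_2$ are independent, there are $2n$ parameters and $2n+2m$ conditions.
\item If $w_1=w_2$ and $z\ne\pm1$, there are $n+1$ parameters and $2n+m$ conditions.
\item If $w_1=w_2$ and $z=\pm1$, then $s=0$, and there are $n-1$ parameters and $n+m$ conditions.
\end{itemize}
In each case the conditions outnumber the parameters. So the exceptional triples lie in a proper algebraic subset. The last claim follows from Theorem \ref{th:main}.
\end{proof}

\subsection{Recovery from a Learned Kernel}
An algorithm such as that of \cite{CPJ} returns finitely many approximate coefficients of the kernel. We now show that generically these suffice. Let $m\le n$, and let $\mathcal U$ be the set of LQ problems with $Q>0$ and $\operatorname{tr}R=1$. It is open in an affine space, because exponential stability of a retarded system persists under small changes of its coefficients. Fix basis functions whose span is dense in $L_2([-\tau,0],\R)$, for example $1,\theta,\theta^2,\dots$. Let $\mathcal P_N$ be the entrywise orthogonal projection onto the span of the first $N$ of them.

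\begin{lemma}\label{lm:an}
The map $\kappa:\Sigma\mapsto K_1$ is real analytic from $\mathcal U$ to $L_2([-\tau,0],\R^{m\times n})$.
\end{lemma}
\begin{proof}
For $(x,u)\in H^1(\R_+,\R^n)\times L_2(\R_+,\R^m)$, let $x_\tau$ be the right shift of $x$ by $\tau$, extended by zero. Put
\[
\mathcal G(x,u)=\big(x(0),\ \dot x-Ax-A_dx_\tau-Bu\big)\in\R^n\times L_2(\R_+,\R^n).
\]
The value \eqref{eq:value} is the minimum of \eqref{eq:cost} subject to $\mathcal G(x,u)=(x^0,A_d\phi(\cdot-\tau)1_{[0,\tau]})$. Applying a stabilizing feedback shows that $\mathcal G$ is onto. Since $Q,R>0$, the cost is coercive on $\ker\mathcal G$. These two properties make the Lagrange multiplier system boundedly invertible \cite{Brezzi}. Its operator and its right-hand side are affine in $\Sigma$. Hence \eqref{eq:value}, as a bounded quadratic form on $\mathcal M_2$, is analytic in $\Sigma$. So are its off-diagonal block $P_1\in L_2$ and $K_1=R^{-1}B^\top P_1$.
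\end{proof}

\begin{theorem}\label{th:stab}
Let $m\le n$. For almost every $\Sigma\in\mathcal U$ and every compact set $\mathcal S\subset\mathcal U$ containing $\Sigma$, there exist $N$ and $c$ such that
\begin{equation}\label{eq:lip}
|\bar\Sigma-\Sigma|\le c\,\|\mathcal P_N(\bar K_1-K_1)\|_2\qquad\text{for all }\bar\Sigma\in\mathcal S .
\end{equation}
Consequently, for any learned kernel $\tilde K_1\in L_2$, every minimizer $\tilde\Sigma$ of $\|\mathcal P_N(\kappa(\cdot)-\tilde K_1)\|_2$ over $\mathcal S$ satisfies $|\tilde\Sigma-\Sigma|\le2c\|\tilde K_1-K_1\|_2$.
\end{theorem}
\begin{proof}
$\Phi$ does not change when $Q$ and $R$ are scaled together. So, by Theorem \ref{th:gen} and its proof, the hypotheses of parts 1) and 2) of Theorem \ref{th:main} hold on an open subset $\mathcal U_0\subset\mathcal U$ of full measure. No point of $\mathcal U_0$ shares its kernel with another point of $\mathcal U$.

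Suppose the derivative $D\kappa$ were non-injective throughout a nonempty open set. On a smaller open subset of $\mathcal U_0$ it has constant rank, and $\ker D\kappa$ contains a smooth nonvanishing vector field. Then $\kappa$ is constant along the integral curves of this field, a contradiction. Thus the Gram determinant of $D\kappa$, which is analytic by Lemma \ref{lm:an}, does not vanish identically on any component of $\mathcal U$. Its zero set has measure zero.

Take $\Sigma\in\mathcal U_0$ with $D\kappa(\Sigma)$ injective. The parameter space is finite dimensional, so $\mathcal P_{N_0}D\kappa(\Sigma)$ is injective for some $N_0$. This gives \eqref{eq:lip} on an open neighborhood $\mathcal V$ of $\Sigma$, for all $N\ge N_0$. The open sets $\{\bar\Sigma:\mathcal P_N(\bar K_1-K_1)\ne0\}$ increase with $N$ and cover the compact set $\mathcal S\setminus\mathcal V$. For some $N\geq N_0$, the norm in \eqref{eq:lip} is therefore bounded away from zero on $\mathcal S\setminus\mathcal V$. Enlarging $c$ proves \eqref{eq:lip}. The last claim follows from the triangle inequality.
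\end{proof}

\begin{remark}
Theorem \ref{th:stab} gives no estimate of $N$ or $c$, and the minimization need not be convex. It shows that an accurate learned controller contains an accurate model. It does not show that the model is cheap to extract.
\end{remark}

\section{Applications}
\subsection{Scalar Systems}
Let $n=m=1$ and $A_dBQ\ne0$. Lemma \ref{lm:rank1} applies with $g=s-A$, $f=A_d$ and $\mu=B^2Q/R$, and Assumption \ref{as:mirror} holds because $B\ne0$. So every such problem is determined by its kernel, up to the scale of the weights. If $K_0$ is also used, the recovery is explicit. Equation \eqref{eq:rd}, equation \eqref{eq:volt} at $\theta=-\tau$ and $\theta=0$, and equation \eqref{eq:ra} give in turn
\begin{gather*}
A_d=\frac{K_1(-\tau)}{K_0},\qquad
A_0=\frac{K_1'(-\tau)-A_dK_1(0)}{K_1(-\tau)},\qquad
B=\frac{A_0K_1(0)+A_dK_1(-\tau)-K_1'(0)}{\|K_1\|_2^2},\\
A=A_0+BK_0,\qquad \frac QR=K_0^2-\frac{2\,(AK_0+K_1(0))}{B}.
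\end{gather*}

\subsection{Metal Cutting}
The chatter model in \cite[Section V-A]{CPJ} has the form
\begin{equation}\label{eq:cut}
A=\begin{bmatrix}0&1\\-g_0&-g_1\end{bmatrix},\qquad
A_d=\begin{bmatrix}0&0\\f&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\b_0\end{bmatrix},\qquad Q=\operatorname{diag}(q_1,q_2),
\end{equation}
with all six parameters positive. The numbers $b_0,g_1,g_0,f$ encode the mass, the damping, the stiffness and the cutting coefficient. Here $A_d$ is singular, so we use Theorem \ref{th:spec}. By \eqref{eq:single}, $\Phi$ has the form in Lemma \ref{lm:rank1}, with
\[
g=s^2+g_1s+g_0,\qquad \mu=b_0^2(q_1-q_2s^2)/R .
\]
The polynomials $g$ and $g^\sim$ have no common zero, because $g_0g_1\neq0$. Hence Assumption \ref{as:irr} holds for all positive parameter values.

Suppose a second problem of the form \eqref{eq:cut} has the same controller $(K_0,K_1)$. Taking reciprocals of the nonzero entries in \eqref{eq:tf} gives
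\[
\frac{g-fz}{b_0}+K_0\begin{bmatrix}1\\s\end{bmatrix}=\frac{\bar g-\bar fz}{\bar b_0}+K_0\begin{bmatrix}1\\s\end{bmatrix}.
\]
Comparing coefficients yields $\bar b_0=b_0$, $\bar g=g$ and $\bar f=f$. Then $\bar\Phi=\Phi$ yields $\bar\mu=\mu$. Thus, among models of the form \eqref{eq:cut}, the optimal controller determines all four physical parameters, as well as $q_1/R$ and $q_2/R$.

The traffic example of \cite{CPJ} is not covered by our results. Its human-driven vehicle is an autonomous subsystem, which makes $\Phi$ reducible.

\section{Conclusions}
For almost every LQ problem with one known state delay and no more inputs than states, Problem \ref{pb} has a positive answer: the optimal kernel determines the system and, up to scale, the weights. In contrast with the delay-free case, a method that learns this controller exactly has therefore obtained the information needed to identify the model. The reason is that the expansions of the kernel at the two ends of the delay interval admit only one algebraic relation of the form \eqref{eq:rel}. It remains open to estimate the constants in Theorem \ref{th:stab}, and to describe all problems that share a controller when $A_d$ is singular or $\Phi$ is reducible.

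\begin{thebibliography}{99}
\bibitem{Ross} D. W. Ross and I. Fl\"ugge-Lotz, ``An optimal control problem for systems with differential-difference equation dynamics,'' \emph{SIAM J. Control}, vol. 7, pp. 609--623, 1969.
\bibitem{DMM} M. C. Delfour, C. McCalla, and S. K. Mitter, ``Stability and the infinite-time quadratic cost problem for linear hereditary differential systems,'' \emph{SIAM J. Control}, vol. 13, pp. 48--88, 1975.
\bibitem{Gibson} J. S. Gibson, ``Linear-quadratic optimal control of hereditary differential systems: Infinite dimensional Riccati equations and numerical approximations,'' \emph{SIAM J. Control Optim.}, vol. 21, pp. 95--139, 1983.
\bibitem{Kleinman} D. L. Kleinman, ``On an iterative technique for Riccati equation computations,'' \emph{IEEE Trans. Autom. Control}, vol. 13, pp. 114--115, 1968.
\bibitem{Jiang} Y. Jiang and Z.-P. Jiang, ``Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics,'' \emph{Automatica}, vol. 48, pp. 2699--2704, 2012.
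\bibitem{CPJ} L. Cui, B. Pang, and Z.-P. Jiang, ``Learning-based adaptive optimal control of linear time-delay systems: A policy iteration approach,'' arXiv:2210.00204, 2022.
\bibitem{Kalman} R. E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Eng.}, vol. 86, pp. 51--60, 1964.
\bibitem{Jameson} A. Jameson and E. Kreindler, ``Inverse problem of linear optimal control,'' \emph{SIAM J. Control}, vol. 11, pp. 1--19, 1973.
\bibitem{Jean} F. Jean and S. Maslovskaya, ``Inverse optimal control problem: The linear-quadratic case,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{Zhang} H. Zhang, J. Umenberger, and X. Hu, ``Inverse optimal control for discrete-time finite-horizon linear quadratic regulators,'' \emph{Automatica}, vol. 110, 108593, 2019.
\bibitem{Jin} Z. Jin, J. Li, and D. Fridovich-Keil, ``Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems,'' arXiv:2609.14053, 2026.
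\bibitem{YuNi} M. Yu and Y.-H. Ni, ``Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics,'' arXiv:2608.11932, 2026.
\bibitem{Orlov} Y. Orlov, L. Belkoura, J.-P. Richard, and M. Dambrine, ``On identifiability of linear time-delay systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 1319--1324, 2002.
\bibitem{Manitius} A. Manitius and H. Tran, ``Computation of closed-loop eigenvalues associated with the optimal regulator problem for functional differential equations,'' \emph{IEEE Trans. Autom. Control}, vol. 30, 1985.
\bibitem{Kharitonov} V. L. Kharitonov, \emph{Time-Delay Systems: Lyapunov Functionals and Matrices}. Birkh\"auser, 2013.
\bibitem{vMM} P. van Moerbeke and D. Mumford, ``The spectrum of difference operators and algebraic curves,'' \emph{Acta Math.}, vol. 143, pp. 93--154, 1979.
\bibitem{CZ} R. F. Curtain and H. Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.
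\bibitem{Lang} S. Lang, \emph{Algebra}, 3rd ed. Springer, 2002.
\bibitem{Noether} E. Noether, ``Ein algebraisches Kriterium f\"ur absolute Irreduzibilit\"at,'' \emph{Math. Ann.}, vol. 85, pp. 26--33, 1922.
\bibitem{Brezzi} F. Brezzi, ``On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers,'' \emph{RAIRO Anal. Num\'er.}, vol. 8, pp. 129--151, 1974.
\end{thebibliography}
\end{document}
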